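# Multi-parameter regularization under independent bounded noise – convergence rates and optimality results

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the regularization method which minimizes a penalty functional subject to one discrepancy constraint for each of $l$ data sets. For independent errors its accuracy is governed by the smallest gaps between the noise levels and the actual error norms. If enough gaps are small, a conditional stability estimate and a moment condition on the measurements yield convergence rates for nonlinear problems as $l\to\infty$. The noise levels may stay fixed, and no parameter is tuned.

We prove matching lower bounds for linear problems with random scalar measurements, polynomially decaying spectrum, a Hölder source condition, and symmetric errors whose gaps follow a power law with exponent $0\le\kappa<2$. This includes uniform noise. Under the moment condition, the method is then minimax optimal for every vector of noise levels, up to a logarithmic factor. This factor disappears for Gaussian measurement vectors, and for $\kappa>0$ with a fixed common noise level. In the latter case, quadratic Tikhonov regularization with any weights fixed in advance is slower by a power of $l$, even if an oracle chooses the remaining parameter.

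**MSC2020 classification scheme numbers:** 47J06, 62G20, 65J20, 91G20

**Keywords:** Nonlinear ill-posed problem, multi-parameter regularization, residual method, bounded noise, convergence rates, minimax optimality

## 1 Introduction

An unknown parameter is often observed through many measurements, each with its own error bound. Let $\mathcal X$ and $\mathcal Y_j$ be real Banach spaces and let $F_j:\mathcal D\subseteq\mathcal X\to\mathcal Y_j$ be possibly nonlinear operators. We want to identify $x^\dagger\in\mathcal D$ from

$$y_j^\delta=F_j(x^\dagger)+\xi_j,\qquad \|\xi_j\|\le\delta_j,\qquad 1\le j\le l. \tag{1}$$

Given a penalty functional $J$, the multi-parameter approach of Hofmann [9] determines $x^\delta$ from

$$J(x)\to\min\quad\text{subject to}\quad x\in\mathcal D,\quad \|F_j(x)-y_j^\delta\|\le\delta_j,\quad 1\le j\le l. \tag{2}$$

The usual alternative is to fix weights $\lambda_j\ge0$ and to choose only $\alpha>0$ in

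$$\sum_{j=1}^l\lambda_j\|F_j(x)-y_j^\delta\|^2+\alpha J(x)\to\min. \tag{3}$$

Hein [7] proved stability and convergence rates for both methods. He interpreted the Lagrange multipliers of (2) as an a-posteriori choice of the whole weight vector. He expected this choice to give better reconstructions than fixed weights, and he expected additional data sets to stabilize the problem. However, his estimates have the same order for (2) and (3). Later work on the residual method [4] and on several discrepancy terms [11] also treats worst-case perturbations. In that setting nothing is gained by repeating a measurement.

For independent errors, the statistical theory of inverse problems provides rates in $l$, see [1, 6, 15]. These rates rest on averaging. Outside regularization theory it is known that bounded errors can allow more. In finite dimensions, elements consistent with uniformly perturbed data have an error of order $1/l$ [14, 18]. In direct nonparametric regression, local estimators achieve faster rates when the errors accumulate at an endpoint [5, 13]. Clason [2] proposed $L^\infty$ fitting for inverse problems with uniform noise and proved rates in the noise level. We are not aware of published optimal rates in $l$ for ill-posed problems with such errors.

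We determine these rates and show that (2) attains them. Consider a linear problem with random scalar measurements, singular values of order $k^{-a}$, and a source condition with exponent $0<\nu\le1$. Let the errors be independent and symmetric with $\mathbb P(\delta-|\xi_j|\le t)=(t/\delta)^\kappa$, where $\delta$ is fixed and $0<\kappa<2$. Under a moment condition on the measurements, the root mean square errors, in the worst case over the source set, are as follows.

| Method | Order of the error |
|---|---|
| problem (2) | $l^{-a\nu/(1+\kappa a(\nu+1))}$ |
| any method | at least $l^{-a\nu/(1+\kappa a(\nu+1))}$ |
| problem (3), any fixed weights, best $\alpha$ | at least $l^{-a\nu/(1+2a(\nu+1))}$ |

For uniform noise and $a=\nu=1$ this is $l^{-1/3}$ against $l^{-1/5}$. Problem (2) uses none of $a,\nu,\kappa$. All three bounds are proved for arbitrary vectors of noise levels, with at most a logarithmic loss in the first. The upper bound also covers nonlinear operators and errors with nonzero mean.

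Section 2 contains the main tool, a stability estimate for the entire feasible set of (2). Section 3 derives convergence rates, including algebraic rates for a severely ill-posed problem with exactly known error norms. Sections 4 and 5 prove the two lower bounds. Section 6 returns to the option pricing example of [7].

## 2 Stability results

We denote the feasible set of (2) by $\mathcal M_\delta$ and put $\mathcal D_0:=\{x\in\mathcal D:J(x)\le J(x^\dagger)\}$. Since $x^\dagger$ is feasible, each solution of (2) lies in $\mathcal M_\delta\cap\mathcal D_0$. Our estimates hold on this whole set. Conditions for the existence of a solution are given in [7, Lemma 2.1].

We use the following assumptions.

**(A1)** There are a separable Hilbert space $\mathcal H$, a mapping $F:\mathcal D\to\mathcal H$ and independent random pairs $(b_j,s_j)\in\mathcal H\times[0,\infty)$ such that, for each $x\in\mathcal M_\delta\cap\mathcal D_0$, the element $g=F(x)-F(x^\dagger)$ satisfies

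$$\langle b_j,g\rangle\le s_j,\qquad 1\le j\le l. \tag{4}$$

**(A2)** There are a symmetric probability measure $Q$ on $\mathcal H$ with finite second moment and a function $\Lambda\ge0$ such that

$$\sum_{j=1}^l\mathbb P(b_j\in B,\ s_j\le t)\ge\Lambda(t)\,Q(B)$$

for all $t\ge0$ and all Borel sets $B$.

Assumption (A1) places no restriction on the nonlinearity. Suppose that $F_j=S_jF$ with bounded linear $S_j:\mathcal H\to\mathcal Y_j$, and that the triples $(S_j,\xi_j,\delta_j)$ are independent. Let $u_j\in\mathcal Y_j^*$ be a measurable function of $\xi_j$ with $\|u_j\|\le1$ and $\langle u_j,\xi_j\rangle=\|\xi_j\|$. Feasibility gives

$$\delta_j\ge\|\xi_j-S_jg\|\ge\|\xi_j\|-\langle S_j^*u_j,g\rangle .$$

Hence (4) holds with $b_j=-S_j^*u_j$ and the *gap* $s_j=\delta_j-\|\xi_j\|$. For linear regression this is the critical inequality of [18]. Assumption (A2) says that, on average, at least $\Lambda(t)$ constraints have a gap of at most $t$ and a normal distributed according to $Q$.

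**Example 2.1** Let $S_jg=\langle\phi_j,g\rangle$, where the $\phi_j$ are independent, identically distributed, square integrable and independent of the errors. Let the $\delta_j>0$ be deterministic. Assume that, for some $\kappa\ge0$ and both signs,

$$\mathbb P(\pm\xi_j\ge\delta_j-t)\ge\tfrac12c_0(t/\delta_j)^\kappa,\qquad 0<t<\delta_j.$$

Then (A2) holds with the symmetrized law of $\phi_1$ as $Q$ and with $\Lambda(t)=c_0\Lambda_\kappa(t)$ for $t>0$, where

$$\Lambda_\kappa(t):=\sum_{j=1}^l\min\{1,t/\delta_j\}^\kappa. \tag{5}$$

Uniform noise has $\kappa=1$. The errors need not be centered.

**Example 2.2** Let $S_j=S$ map into a Hilbert space. Let the $\xi_j$ be independent centered Gaussian elements with covariance $\Sigma$, and let $\delta_j=\|\xi_j\|$. Expanding $\|\xi_j-Sg\|^2\le\|\xi_j\|^2$ gives (4) with $b_j=-S^*\xi_j$ and $s_j=0$. Thus $Q$ is Gaussian with covariance $S^*\Sigma S$, and $\Lambda\equiv l$.

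We set $T:=\int b\otimes b\,dQ(b)$ and $\|g\|_T:=\|T^{1/2}g\|$. The positive eigenvalues of $T$ are denoted by $\mu_1\ge\mu_2\ge\dots$, with orthonormal eigenvectors $e_k$.

**Definition 2.1** *For $\mu>0$ write $\tilde b:=(T+\mu)^{-1/2}b$, and define*

$$N(\mu):=\sup_{\|v\|=1}\int\|\tilde b\|^2\langle\tilde b,v\rangle^2\,dQ,\qquad \Gamma(\mu):=\sup_{\|v\|=1}\int\langle\tilde b,v\rangle^4\,dQ.$$

Clearly $\Gamma(\mu)\le N(\mu)$. The number $N(\mu)$ plays the role of an effective dimension. It is a regularized form of the statistical condition number in [12].

**Lemma 2.1** *(a) Suppose that, for some $\Gamma_0\ge1$,*

$$\int\langle b,g\rangle^4\,dQ\le\Gamma_0\|g\|_T^4\qquad\text{for all }g\in\mathcal H. \tag{6}$$

*Then $\Gamma(\mu)\le\Gamma_0$ and $N(\mu)\le\Gamma_0\sum_k\mu_k/(\mu_k+\mu)$. Centered Gaussian measures satisfy (6) with $\Gamma_0=3$.*

*(b) Let $\mathcal H=H^r(\Omega)$ on a bounded Lipschitz domain $\Omega\subset\mathbb R^d$, with $r>d/2$. Let $b$ be, up to a random sign, a fixed nonzero multiple of the evaluation at a uniformly distributed point. Then $N(\mu)\le C\mu^{-d/(2r)}$.*

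PROOF. For a unit vector $v$, the element $g=(T+\mu)^{-1/2}v$ satisfies $\|g\|_T^2+\mu\|g\|^2=1$ and $\langle\tilde b,v\rangle=\langle b,g\rangle$. In case (a) this gives $\Gamma(\mu)\le\Gamma_0$. Moreover, $\|\tilde b\|^2=\sum_k\langle b,e_k\rangle^2/(\mu_k+\mu)$ almost surely. The Cauchy–Schwarz inequality gives $\int\langle b,e_k\rangle^2\langle b,g\rangle^2dQ\le\Gamma_0\mu_k$, and summation proves (a).

In case (b) the Gagliardo–Nirenberg inequality gives

$$\|g\|_\infty\le C\|g\|_{L^2}^{1-d/(2r)}\|g\|_{H^r}^{d/(2r)}\le C\mu^{-d/(4r)}.$$

Hence $\|\tilde b\|^2\le C\mu^{-d/(2r)}$, while $\int\langle\tilde b,v\rangle^2dQ\le1$. ■

The next lemma is a margin bound of a kind familiar from learning theory. Its proof combines the double sampling argument of [17] with the covering argument of [19]. We need a version which does not depend on $l$.

**Lemma 2.2** *Let $z_1,\dots,z_l$ be independent random elements of $\mathcal H$ with $\|z_j\|\le R$. Assume that $\sum_j\mathbb P(z_j\in B)=L\sigma(B)$ for Borel sets $B\subseteq\mathcal H\setminus\{0\}$, where $\sigma$ is a measure of mass at most one on $\mathcal H\setminus\{0\}$. Let $\gamma,p>0$ and $k:=R^2/\gamma^2$ satisfy $L\ge2k$ and $Lp\ge8$. Then the probability that some $v$ with $\|v\|\le1$ satisfies*

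$$\max_j\langle z_j,v\rangle\le\gamma\quad\text{and}\quad\sigma\{z:\langle z,v\rangle>3\gamma\}>p \tag{7}$$

*is at most $4(e^{12}L/k)^k\,2^{-Lp/2}$.*

PROOF. The second condition in (7) defines an open set of vectors $v$. After shrinking $v$ slightly, we may therefore take it from a fixed countable dense subset of the unit ball. This settles measurability.

Let $(z_j')$ be an independent copy of $(z_j)$. Given $(z_j)$ and a vector $v$ satisfying (7), consider the number of indices with $\langle z_j',v\rangle>3\gamma$. Its mean exceeds $Lp\ge8$, and its variance is at most its mean. By Chebyshev's inequality it is at least $Lp/2$ with probability at least $1/2$. The probability in question is thus at most $2\mathbb P(\Omega')$, where $\Omega'$ is the event that some $v$ in the countable set satisfies

$$\max_j\langle z_j,v\rangle\le\gamma,\qquad \#\{j:\langle z_j',v\rangle>3\gamma\}\ge Lp/2.$$

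Let $m$ be the number of nonzero vectors among the $2l$ sample vectors. Let $\mathcal G$ consist of all sums of at most $k$ terms $\pm\gamma R^{-2}z$, where $z$ runs through these vectors and repetitions are allowed. For every $v$ in the unit ball there is $w\in\mathcal G$ with $|\langle z,v-w\rangle|\le\gamma$ for all sample vectors $z$. To see this, start with $w=0$. If the inequality fails for some $z$, add $\gamma R^{-2}z$ to $w$ with the sign of $\langle z,v-w\rangle$. This decreases $\|v-w\|^2$ by more than $1/k$, so there are at most $k$ steps.

On $\Omega'$, some $w\in\mathcal G$ satisfies $\langle z_j,w\rangle\le2\gamma$ for all $j$, and $\langle z_j',w\rangle>2\gamma$ for at least $Lp/2$ indices. Now interchange $z_j$ and $z_j'$ with probability $1/2$, independently for each $j$. This changes neither the joint law nor $\mathcal G$. For fixed pairs and fixed $w$, the stated property prescribes the order of at least $Lp/2$ pairs. Therefore

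$$\mathbb P(\Omega')\le2^{-Lp/2}\,\mathbb E|\mathcal G|.$$

With $\theta:=k/L\le1/2$, the binomial series gives

$$|\mathcal G|\le\binom{2m+\lfloor k\rfloor}{\lfloor k\rfloor}\le\theta^{-k}(1-\theta)^{-2m-1}\le2\theta^{-k}(1+6\theta)^m.$$

The number $m$ is a sum of independent indicators with $\mathbb Em\le2L$. Hence $\mathbb E(1+6\theta)^m\le e^{12k}$, and the assertion follows. ■

The constraints with the smallest gaps show that $|\langle b,g\rangle|$ is small for most $b$. They do not exclude rare large values, which may dominate $\|g\|_T$. We control values of size $2^it$ by the constraints with gap at most $2^it$. Using all these scales together is what avoids a logarithmic loss.

**Theorem 2.1** *Assume (A1) and (A2). Let $\mu>0$, $t\ge0$ and $u\ge1$. Let the real numbers $\Gamma\ge\max\{1,\Gamma(\mu)\}$ and $n\ge\max\{N(\mu),u\Gamma\}$ satisfy*

$$\Lambda(2^it)\ge10^6(i+1)^3n\qquad\text{for all integers }i\ge0\text{ with }4^i<72\,\Gamma. \tag{8}$$

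*Then, with probability at least $1-e^{-u}$, every $g\in\mathcal H$ which satisfies (4) obeys*

$$\|g\|_T\le\max\{9t,\ \sqrt\mu\,\|g\|\}. \tag{9}$$

PROOF. Let $I$ be the smallest integer with $4^I\ge72\Gamma$, and let $G:=\{b:0<\|\tilde b\|^2\le8n\}$. For $0\le i<I$ put

$$\gamma_i:=\frac{2^i}9,\qquad p_i:=\frac{4^{-i}}{12(i+1)^2},\qquad k_i:=\frac{8n}{\gamma_i^2},\qquad L_i:=1000\,(i+1)^34^ik_i .$$

Then $k_i=648\,n\,4^{-i}\ge9u$, and (8) gives $L_i\le\Lambda(2^it)$.

Fix $i$. By (A2), the restriction of $L_iQ$ to $G$ has a density $h_i$ with respect to the measure $\sum_j\mathbb P(b_j\in\cdot\,,\,s_j\le2^it)$. We can take $0\le h_i\le1$ and $h_i=0$ outside $G$. Using independent auxiliary randomness, retain each index $j$ with $s_j\le2^it$ with probability $h_i(b_j)$. Put $z_j:=\tilde b_j$ for retained indices and $z_j:=0$ otherwise.

Lemma 2.2 applies with $R^2=8n$ and the parameters $L_i,\gamma_i,p_i$. Here $\sigma$ is the image of $Q|_G$ under $b\mapsto\tilde b$. The probability of (7) is at most

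$$4\exp\Big(k_i\Big[12+\ln1000+3\ln(i+1)+i\ln4-\frac{1000\ln2}{24}(i+1)\Big]\Big).$$

The bracket is at most $19+5i-28(i+1)\le-9(i+1)$. The sum of these probabilities over $i$ is therefore at most $4\sum_{i\ge0}e^{-81u(i+1)}\le e^{-u}$. From now on we assume that (7) occurs at no level.

Suppose that $g$ satisfies (4) and violates (9). Put $r:=\|(T+\mu)^{1/2}g\|$ and $v:=(T+\mu)^{1/2}g/r$. Then $\|v\|=1$, $r>9t$ and

$$\int\langle\tilde b,v\rangle^2dQ=\frac{\|g\|_T^2}{\|g\|_T^2+\mu\|g\|^2}>\frac12. \tag{10}$$

Each index retained at level $i$ satisfies $\langle\tilde b_j,v\rangle\le2^it/r\le\gamma_i$. Since (7) does not occur and $Q$ is symmetric,

$$Q\{b\in G:|\langle\tilde b,v\rangle|>2^i/3\}\le2p_i,\qquad 0\le i<I.$$

We split the integral in (10) into four parts.

- The complement of $G$ contributes at most $N(\mu)/(8n)\le1/8$.
- The set where $|\langle\tilde b,v\rangle|>2^I/3$ contributes at most $9\cdot4^{-I}\Gamma\le1/8$.
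- The set where $|\langle\tilde b,v\rangle|\le1/3$ contributes at most $1/9$.
- The remainder contributes at most $\sum_{i<I}2p_i\,4^{i+1}/9\le\frac2{27}\sum_{i\ge0}(i+1)^{-2}<1/8$.

The total is less than $1/2$, which contradicts (10). ■

**Remark 2.1** Consider linear regression in dimension $p$ with uniform noise of level $\delta$, invertible $T$ and $N(\mu)\le Cp$. Taking $\mu$ below the smallest eigenvalue of $T$, we obtain $\|g\|_T\le Cu\delta p/l$ for $l\ge Cup\ln^3(2p)$. This covers the coordinate and Gaussian designs of [18, Examples 2.5 and 2.10] and removes the factor $\ln p$ from the error bounds given there.

## 3 Convergence rates

Let $\mathcal E(x)\ge0$ measure the error of $x$, for instance by a norm or a Bregman distance. We continue to write $g=F(x)-F(x^\dagger)$.

**(A3)** There is a nondecreasing function $\psi$ with $\mathcal E(x)\le\psi(\|g\|_T)$ for all $x\in\mathcal D_0$.

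**(A4)** There are $\nu\ge0$ and $\rho>0$ with $\|g\|^{1+\nu}\le2\rho\|g\|_T^\nu$ for all $x\in\mathcal D_0$.

**(A5)** The $\delta_j>0$ are deterministic. There are $\kappa\ge0$, $a>1/2$, $c_0>0$ and $c_1\ge1$ such that $\Lambda(t)\ge c_0\Lambda_\kappa(t)$ for $t>0$, $\|T\|\le c_1$, and $N(\mu)\le c_1\mu^{-1/(2a)}$ for $0<\mu\le1$.

Assumption (A3) is a conditional stability estimate. For $\nu=0$, (A4) only asks that $F(\mathcal D_0)$ be bounded. By Lemma 2.1, the bound on $N(\mu)$ holds under (6) if $\mu_k\le Ck^{-2a}$. It also holds for point evaluations, with $a=r/d$.

We indicate how (A3) and (A4) follow from source conditions. Let $D$ be the Bregman distance of $J$, and assume the variational inequality of [10, 7] in the form

$$|\langle J'(x^\dagger),x-x^\dagger\rangle|\le\gamma D(x,x^\dagger)+\beta\|g\|_T,\qquad x\in\mathcal D_0,$$

with $\gamma<1$. Then (A3) holds for $\mathcal E(x)=D(x,x^\dagger)$ with $\psi(r)=\beta r/(1-\gamma)$. If also $\|g\|^2\le C\,D(x,x^\dagger)$, then (A4) holds with $\nu=1$.

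Next let $\mathcal X=\mathcal H$, $F(x)=x$ and $J(x)=\|x\|^2$. Suppose that $x^\dagger$ belongs to

$$\mathcal S:=\{T^{\nu/2}w:\|w\|\le\rho\},\qquad 0<\nu\le1. \tag{11}$$

Then (A4) holds, because $\|x\|\le\|x^\dagger\|$ and interpolation imply

$$\|g\|^2\le2|\langle x^\dagger,g\rangle|\le2\rho\|T^{\nu/2}g\|\le2\rho\|g\|_T^\nu\|g\|^{1-\nu}. \tag{12}$$

The vector of noise levels enters the rates through a single number.

**Definition 3.1** *With $\omega:=a(\nu+1)$, the resolution index is*

$$m_\kappa:=\min\{m\in\mathbb N:\ \Lambda_\kappa(\rho m^{-\omega})\le m\}.$$

We have $m_0=l$. If all $\delta_j\ge\rho$, then $m_\kappa$ is $\big(\sum_j(\rho/\delta_j)^\kappa\big)^{1/(1+\kappa\omega)}$, rounded up. For fixed $\rho$ and a fixed common noise level, $m_\kappa\asymp l^{1/(1+\kappa\omega)}$.

**Theorem 3.1** *Assume (A1)–(A5) and one of the following conditions:*

*(i) inequality (6) holds;*

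*(ii) $\kappa>0$ and $\delta_j\ge\rho\,m_\kappa^{1/2-\omega}$ for all $j$.*

*Then for each $u\ge1$, with probability at least $1-e^{-u}$, all $x\in\mathcal M_\delta\cap\mathcal D_0$ satisfy*

$$\mathcal E(x)\le\psi\big(C\rho\,(u/m_\kappa)^{\omega}\big),\qquad \|F(x)-F(x^\dagger)\|\le C\rho\,(u/m_\kappa)^{a\nu}. \tag{13}$$

*The constant depends only on $a,\nu,\kappa,c_0,c_1$ and, in case (i), on $\Gamma_0$. Without (i) and (ii), the same holds with $u\ln^3(2m_\kappa)$ in place of $u$ in (13).*

PROOF. Write $m=m_\kappa$. By (A3) and (A4) it suffices to prove $\|g\|_T\le C\rho(u/m)^\omega$. From (A4) we have, for every $\mu>0$,

$$\|g\|_T\le\sqrt\mu\,\|g\|\quad\Longrightarrow\quad\|g\|_T\le2\rho\,\mu^{(\nu+1)/2}. \tag{14}$$

Put $k:=\varepsilon m/u$, where $0<\varepsilon\le1/2$ will be chosen below. If $k<1$, then (14) with $\mu=c_1$ gives $\|g\|_T\le C\rho\le C\rho k^{-\omega}$.

Now let $k\ge1$, so that $m\ge2$. We choose

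$$t:=\rho(m-1)^{-\omega},\qquad\mu:=k^{-2a},\qquad\Gamma:=\max\{1,\Gamma(\mu)\},\qquad n:=c_1\varepsilon m.$$

Both $\Gamma$ and $N(\mu)$ are at most $c_1k$, so $n\ge\max\{N(\mu),u\Gamma\}$. The minimality of $m$ gives $\Lambda_\kappa(t)>m-1\ge m/2$. Thus (8) follows if

$$c_0\frac{\Lambda_\kappa(2^it)}{\Lambda_\kappa(t)}\ge2\cdot10^6c_1\varepsilon\,(i+1)^3\qquad\text{whenever }4^i<72\Gamma. \tag{15}$$

The quotient is at least one. In case (i) the range of $i$ is bounded in terms of $\Gamma_0$, so (15) holds for a small constant $\varepsilon$.

In case (ii) we use $2^i\le(72c_1m)^{1/2}$ and $t\le2^\omega\rho m^{-\omega}$. These give $2^it/\delta_j\le C'$ for a constant $C'\ge1$. Hence

$$\min\{1,2^it/\delta_j\}\ge(2^i/C')\min\{1,t/\delta_j\}.$$

The quotient in (15) is then at least $(2^i/C')^\kappa$, and again a small constant $\varepsilon$ suffices. In the general case $i+1\le C\ln(2m)$, and we take $\varepsilon$ to be a small multiple of $\ln^{-3}(2m)$.

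Theorem 2.1 and (14) now give $\|g\|_T\le\max\{9t,2\rho k^{-\omega}\}\le9\rho k^{-\omega}$. ■

For $\kappa>0$ and a fixed common noise level, (ii) holds for all large $l$. For example, under the variational inequality above together with $\|g\|^2\le C\,D(x,x^\dagger)$, we obtain

$$D(x^\delta,x^\dagger)=\mathcal O\big(l^{-2a/(1+2a\kappa)}\big)\quad\text{in probability.}$$

**Remark 3.1** The rates require sharp noise levels. If every gap is enlarged by at most $\eta$, the proof of Theorem 2.1 gives (9) with $t+\eta$ in place of $t$. A common factor in the $\delta_j$ need not be known if a bound $R\ge J(x^\dagger)$ is available. Indeed, every minimizer of $\max_j\|F_j(x)-y_j^\delta\|/\delta_j$ over $\{J\le R\}$ is feasible. Theorem 3.1 applies to it if the assumptions hold with $\{J\le R\}$ as $\mathcal D_0$.

When the gaps vanish, we can allow any decay of the spectrum.

**Theorem 3.2** *Assume (A1), (A2), (6) and $\Lambda(0)\ge c_0l$. Let $T$ have infinite rank and put $\bar\mu_k:=k^{-1}\sum_{i>k}\mu_i$. There is $c=c(c_0,\Gamma_0)>0$ such that for each integer $1\le k\le cl$, with probability at least $1-e^{-k}$, all $x\in\mathcal M_\delta\cap\mathcal D_0$ satisfy*

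$$\|g\|_T^2\le\bar\mu_k\|g\|^2.$$

*Under (A3) and (A4) they also satisfy $\mathcal E(x)\le\psi\big(2\rho\,\bar\mu_k^{(\nu+1)/2}\big)$.*

PROOF. Lemma 2.1 gives $N(\bar\mu_k)\le2\Gamma_0k$. Apply Theorem 2.1 with $t=0$, $\mu=\bar\mu_k$, $u=k$, $\Gamma=\Gamma_0$ and $n=2\Gamma_0k$. Then use (14). ■

Tail sums of this kind also govern recovery from noise-free Gaussian measurements [8]. If $\mu_k\le C\exp(-ck^q)$ and $\psi(r)\le C|\ln r|^{-p}$ near zero, the theorem turns logarithmic stability into the algebraic rate $l^{-pq}$.

As an instance, take the backward heat equation in Example 2.2. Let $F(x)=x$, $J(x)=\|x\|^2$, $Se_i=e^{-i^2}e_i$ and $\Sigma e_i=\sigma_0^2i^{-2}e_i$. Assume $\sum_i i^{2p}\langle x^\dagger,e_i\rangle^2\le\rho^2$ with $p>0$. Here $\bar\mu_k\le2e^{-4k}\mu_k$, so the theorem gives $\sum_{i\le k}\langle g,e_i\rangle^2\le2e^{-4k}\|g\|^2$. For $k=\lfloor cl\rfloor$, the first inequality in (12) yields

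$$\|x^\delta-x^\dagger\|\le2\rho\,(2e^{-4k}+k^{-2p})^{1/2}=\mathcal O(l^{-p}),$$

independently of the noise amplitude $\sigma_0$. From the data $y_j^\delta$ alone, no method improves on the order $(\ln l)^{-p/2}$. Indeed, for $i=\lceil\sqrt{\ln l}\,\rceil$ the solutions $\pm\rho\,i^{-p}e_i$ generate asymptotically indistinguishable Gaussian laws. The gain is possible because each exact error norm is itself a noise-free measurement.

## 4 Optimality in Hilbert spaces

In this section and the next we consider the following model problem. Let $\mathcal D=\mathcal X=\mathcal H$, $J(x)=\|x\|^2$ and

$$y_j^\delta=\langle\phi_j,x^\dagger\rangle+\xi_j,\qquad x^\dagger\in\mathcal S, \tag{16}$$

with $\phi_j$ as in Example 2.1 and $\mathcal S$ from (11). We assume $c_2^{-1}k^{-2a}\le\mu_k\le c_2k^{-2a}$ for all $k$. The $\delta_j>0$ are deterministic, and the errors are independent and symmetric with

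$$\mathbb P(\delta_j-|\xi_j|\le t)=(t/\delta_j)^\kappa,\qquad 0<t\le\delta_j. \tag{17}$$

For $\kappa=0$ this means $\xi_j=\pm\delta_j$. The constants in the lower bounds depend only on $a,\nu,\kappa,c_2$. In particular they do not depend on $l$, $\rho$ or the noise levels.

Both lower bounds use the same test elements. Given $m\in\mathbb N$, put $n:=Am$ with a sufficiently large integer constant $A$. We identify $\mathcal V:=\operatorname{span}\{e_k:n<k\le2n\}$ with $\mathbb R^n$ and write $\bar\phi_j$ for the projection of $\phi_j$ onto $\mathcal V$. Set

$$\tau^2:=\rho^2\mu_{2n}^\nu/n,\qquad t:=\rho m^{-\omega}.$$

The cube $[-\tau,\tau]^n$ is contained in $\mathcal S$. For large $A$ we have $\mu_n\le m^{-2a}$, and hence

$$\tau^2\,\mathbb E\|\bar\phi_j\|^2\le t^2,\qquad n\tau^2\ge c\rho^2m^{-2a\nu}. \tag{18}$$

**Theorem 4.1** *In the model problem let $\kappa\ge0$, $\kappa\ne2$ and $\bar\kappa:=\min\{\kappa,2\}$. Every measurable reconstruction $\hat x$ from $(\phi_j,y_j^\delta,\delta_j)_{j\le l}$ satisfies*

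$$\sup_{x^\dagger\in\mathcal S}\mathbb E\|\hat x-x^\dagger\|^2\ge c\rho^2m_{\bar\kappa}^{-2a\nu}.$$

PROOF. We use the argument behind the van Trees inequality [3]. For $\kappa<2$ the errors have infinite Fisher information, so we first remove the directions in which the information is too large.

Take $m=m_{\bar\kappa}$. Let $x^\dagger=\theta\in\mathcal V$ be random, with independent coordinates of density $\tau^{-1}\cos^2(\pi z/(2\tau))$ on $[-\tau,\tau]$. This density has Fisher information $\pi^2/\tau^2$. Projecting onto the cube, we may assume that $\hat x$ takes its values there.

Let $\kappa>0$. By Lemma A.1, each $\xi_j$ can be generated by drawing a label and then sampling from a density $f^{(j)}$ determined by this label. Let $I_j$ be the Fisher information of $f^{(j)}$, and put $q_j:=\tau^2I_j\|\bar\phi_j\|^2$. For $\kappa=0$ put $q_j:=\infty$. Define

$$W:=\sum_{j=1}^l\min\{1,q_j\}.$$

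Jensen's inequality, (18) and Lemma A.1 give $\mathbb EW\le C\Lambda_{\bar\kappa}(t)\le Cm\le n/4$ if $A$ is large. For $\kappa=0$ this is immediate. Hence $W\le n/2$ with probability at least $1/2$.

Fix vectors $\phi_j$ and labels with $W\le n/2$. Also fix the errors $\xi_j$ for the indices with $q_j>1$. Let $\mathcal V_0$ be the orthogonal complement in $\mathcal V$ of the corresponding $\bar\phi_j$. Its dimension $r$ is at least $n/2$. The joint density of $\theta$ and the remaining data $y$ is

$$p(\theta,y)=p_0(\theta)\prod_{q_j\le1}f^{(j)}\big(y_j-\langle\bar\phi_j,\theta\rangle\big),$$

where $p_0$ is the density of $\theta$. The function $p$ is Lipschitz with compact support.

The data with $q_j>1$ do not change when $\theta$ moves in a direction $v\in\mathcal V_0$. So, for fixed $y$, the reconstruction $\hat x$ is constant in such directions. For a unit vector $v\in\mathcal V_0$, integration by parts gives

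$$\iint\langle\hat x-\theta,v\rangle\,\partial_vp\;d\theta\,dy=1.$$

We sum over an orthonormal basis of $\mathcal V_0$ and apply the Cauchy–Schwarz inequality. The contributions of the factors of $p$ to $\nabla_\theta\ln p$ are independent and centered. Therefore, with conditional expectations,

$$r^2\le\mathbb E\|\hat x-\theta\|^2\cdot\tau^{-2}\Big(\pi^2r+\sum_{q_j\le1}q_j\Big).$$

The last sum is at most $W\le r$, so $\mathbb E\|\hat x-\theta\|^2\ge n\tau^2/22$. Removing the conditioning costs at most a factor two. Now (18) proves the assertion. ■

**Corollary 4.1** *In the model problem let $0\le\kappa<2$ and $N(\mu)\le c_1\mu^{-1/(2a)}$ for $0<\mu\le1$. Assume (i) or (ii) of Theorem 3.1. Then*

$$\sup_{x^\dagger\in\mathcal S}\mathbb E\|x^\delta-x^\dagger\|^2\ \asymp\ \inf_{\hat x}\sup_{x^\dagger\in\mathcal S}\mathbb E\|\hat x-x^\dagger\|^2\ \asymp\ \rho^2m_\kappa^{-2a\nu},$$

*with constants independent of $l$, $\rho$ and $(\delta_1,\dots,\delta_l)$. Without (i) and (ii), this holds up to a factor $\ln^{6a\nu}(2m_\kappa)$.*

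PROOF. Example 2.1 and (12) verify the assumptions of Theorem 3.1 with $F(x)=x$ and $\mathcal E(x)=\|x-x^\dagger\|$. Integrating the resulting tail bound over $u$ gives the upper estimate. Theorem 4.1 gives the lower one. ■

## 5 Tikhonov regularization with fixed weights

In the model problem each constraint of (2) is a pair of affine inequalities, so Lagrange multipliers exist. An active residual equals $\pm\delta_j\ne0$. The optimality condition can therefore be written as

$$x^\delta+\sum_{j=1}^l\lambda_j\big(\langle\phi_j,x^\delta\rangle-y_j^\delta\big)\phi_j=0,\qquad\lambda_j\ge0.$$

Thus $x^\delta$ solves (3) with $\alpha=1$ and weights which depend on the data. We now show that this dependence is essential. We allow $\alpha$ to depend on the data and even on $x^\dagger$.

**Theorem 5.1** *In the model problem let $\kappa\ge0$. Let the weights $\lambda_j\ge0$ be arbitrary measurable functions of $\phi_1,\dots,\phi_l$ and $\delta_1,\dots,\delta_l$. Then the solutions $x_\alpha^\delta$ of (3) satisfy*

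$$\sup_{x^\dagger\in\mathcal S}\mathbb E\,\inf_{\alpha>0}\|x_\alpha^\delta-x^\dagger\|^2\ge c\rho^2m_2^{-2a\nu}.$$

PROOF. Take $m=m_2$. Let $x^\dagger=\theta\in\mathcal V$ have independent coordinates $\pm\tau$ with fair signs. The variance of $\xi_j$ is $\sigma_j^2=c_\kappa\delta_j^2$ with $0<c_\kappa\le1$. Put $q_j:=\tau^2\|\bar\phi_j\|^2/\sigma_j^2$ and $W:=\sum_j\min\{1,q_j\}$. By (18), $\mathbb EW\le m/c_\kappa\le n/4$ for large $A$. We fix vectors $\phi_j$ with $W\le n/2$, an event of probability at least $1/2$.

*Step 1: linear reconstructions.* The matrix $\tau^2\sum_{q_j\le1}\sigma_j^{-2}\bar\phi_j\otimes\bar\phi_j$ has at most $\sum_{q_j\le1}q_j$ eigenvalues greater than one. Let $\mathcal V_1\subseteq\mathcal V$ be the orthogonal complement of the corresponding eigenvectors and of all $\bar\phi_j$ with $q_j>1$. Then $\dim\mathcal V_1\ge n/2$, and

$$\tau^2\sum_{j=1}^l\sigma_j^{-2}\langle\bar\phi_j,v\rangle^2\le1\qquad\text{for unit vectors }v\in\mathcal V_1.$$

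Consider $\hat x=\sum_jy_j^\delta r_j$ with fixed $r_j\in\mathcal H$. For such a vector $v$, put $\beta_j:=\langle r_j,v\rangle$ and $z:=\sum_j\beta_j\langle\bar\phi_j,v\rangle$. The Cauchy–Schwarz inequality gives

$$\mathbb E\langle\hat x-\theta,v\rangle^2=\tau^2\Big\|\sum_j\beta_j\bar\phi_j-v\Big\|^2+\sum_j\beta_j^2\sigma_j^2\ge\tau^2\big((z-1)^2+z^2\big)\ge\frac{\tau^2}2. \tag{19}$$

*Step 2: a spectral threshold.* Put $B:=\sum_j\lambda_j\phi_j\otimes\phi_j$ and $\zeta:=\sum_j\lambda_j\xi_j\phi_j$. The spectrum of $B$ is finite and contains zero. We denote its spectral projections by $P_{<\beta}$, $P_{\le\beta}$ and $P_{\ge\beta}$. For a centered random element $Y$, let $\operatorname{rk}_\tau(Y)$ count the eigenvalues of its covariance which are at least $\tau^2/4$.

For $\beta>0$ the linear reconstruction $B^{-1}P_{\ge\beta}\sum_j\lambda_jy_j^\delta\phi_j$ has the error $B^{-1}P_{\ge\beta}\zeta-P_{<\beta}\theta$. The two terms are independent. Hence

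$$\operatorname{rk}_\tau(P_{<\beta}\theta)+\operatorname{rk}_\tau(B^{-1}P_{\ge\beta}\zeta)\ge n/2. \tag{20}$$

Otherwise some unit vector in $\mathcal V_1$ would be orthogonal to all eigenvectors counted in (20), contrary to (19).

Let $\beta$ be the smallest eigenvalue of $B$ with $\operatorname{rk}_\tau(P_{\le\beta}\theta)\ge n/4$. It exists because $\operatorname{rk}_\tau(\theta)=n$. If $\beta>0$, then minimality and (20) give $\operatorname{rk}_\tau(B^{-1}P_{\ge\beta}\zeta)\ge n/4$.

*Step 3: all values of $\alpha$.* From $x_\alpha^\delta-\theta=(B+\alpha)^{-1}(\zeta-\alpha\theta)$ we obtain

$$2\|x_\alpha^\delta-\theta\|\ge\begin{cases}\operatorname{dist}\big(P_{\le\beta}\theta,\ \mathbb R\,P_{\le\beta}\zeta\big),&\alpha\ge\beta,\\[2pt] \operatorname{dist}\big(B^{-1}P_{\ge\beta}\zeta,\ \mathbb R\,B^{-1}P_{\ge\beta}\theta\big),&\alpha<\beta.\end{cases} \tag{21}$$

If $\beta=0$, only the first case occurs. Neither distance depends on $\alpha$.

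Each distance has the form $\|\Pi GZ\|$. Here $Z$ has independent centered coordinates with variance one and $Z_i^2\le1/c_\kappa$. The fixed operator $G$ has at least $n/4$ singular values of size at least $\tau/2$. The orthogonal projection $\Pi$ is independent of $Z$, and its kernel has dimension at most one. Given $\Pi$, we thus have

$$\|\Pi GZ\|^2\ge\tfrac14\tau^2\|PZ\|^2$$

for an orthogonal projection $P$ of rank $r\ge n/4-1\ge n/8$. The variable $\|PZ\|^2$ has mean $r$ and variance

$$\sum_iP_{ii}^2(\mathbb EZ_i^4-1)+2\sum_{i\ne k}P_{ik}^2\le2r/c_\kappa .$$

Therefore $\mathbb P(\|PZ\|^2<r/2)\le8/(c_\kappa r)\le1/4$ for large $A$. By (21), $\inf_\alpha\|x_\alpha^\delta-\theta\|^2\ge n\tau^2/256$ with conditional probability at least $1/2$. Averaging and (18) complete the proof. ■

For a fixed common noise level we have $m_\kappa\asymp l^{1/(1+\kappa\omega)}$. Corollary 4.1 and Theorem 5.1 then give the table in the introduction. The threshold $\kappa=2$ is sharp: for $\kappa>2$, Theorem 4.1 shows that no method improves on the usual least squares order $l^{-a\nu/(1+2\omega)}$ of [1].

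## 6 An example from option pricing

Following [7], we identify a squared volatility $x(t)$, $0\le t\le1$, from European call prices. Let $X^*>0$ be the asset price and $r$ the interest rate. For an integer $p\ge1$ we take

$$\mathcal D=\{x\in H^p(0,1):x\ge0\},\qquad J(x)=\|x\|_{H^p}^2,\qquad [F(x)](t)=\int_0^tx(\tau)\,d\tau,$$

and $\mathcal H=H^{p+1}(0,1)$. We assume that $x^\dagger$ is positive on $[0,1]$.

The maturities $t_j$ are independent and uniformly distributed. The strikes $K_j$ may differ, but they lie near the money in the sense that $|\ln(X^*/K_j)+rt_j|\le C\sqrt{t_j}$. Let $U_j(v)$ be the Black–Scholes price as a function of the total variance $v$. Then $F_j(x)=U_j([F(x)](t_j))$, and

$$U_j'(v)=\frac{X^*e^{-d_1^2/2}}{\sqrt{8\pi v}},\qquad d_1=\frac{\ln(X^*/K_j)+rt_j}{\sqrt v}+\frac{\sqrt v}2.$$

We interpret $y_j^\delta$ as a mid quote and $2\delta_j$ as the bid–ask spread, with $\delta_j\ge\delta_0>0$. The errors are assumed to be uniform on $[-\delta_j,\delta_j]$ and independent of each other and of the maturities. Problem (2) selects the volatility of least penalty whose prices lie within all spreads.

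**Proposition 6.1** *Under these assumptions let $\sum_j\delta_j^{-1}$ be sufficiently large. Then for each $u\ge1$, with probability at least $1-e^{-u}$, every solution of (2) satisfies*

$$\|x^\delta-x^\dagger\|_{L^2}\le Cu^p\Big(\sum_{j=1}^l\frac1{\delta_j}\Big)^{-p/(p+2)}.$$

*The constant is independent of $l$ and depends on the noise levels only through $\delta_0$.*

PROOF. On $\mathcal D_0$ we have $0\le F(x)\le v_{\max}$ for a constant $v_{\max}$. Moreover $v_j:=[F(x^\dagger)](t_j)\ge ct_j$. Hence $d_1$ is bounded on $[v_j/2,v_{\max}]$, and $U_j'\ge2c_3>0$ there, uniformly in $j$. Since $U_j$ is increasing,

$$|U_j(v)-U_j(v_j)|\ge c_3|v-v_j|,\qquad 0\le v\le v_{\max}.$$

Feasibility therefore implies $-c_3\operatorname{sign}(\xi_j)\,g(t_j)\le\delta_j-|\xi_j|$. This gives (A1) and (A2), with $\|g\|_T=c_3\|g\|_{L^2}$ and $\Lambda=\Lambda_1$.

Lemma 2.1 gives (A5) with $a=p+1$, and (A4) holds with $\nu=0$. Interpolation gives (A3) in the form $\|g'\|_{L^2}\le C\|g\|_T^{p/(p+1)}$. Finally, $\Lambda_1(t)\ge\min\{\delta_0,t\}\sum_j\delta_j^{-1}$ implies

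$$m_1^{p+2}\ge\min\{\delta_0,\rho\}\sum_j\delta_j^{-1}.$$

Thus (ii) holds when the sum is large, and Theorem 3.1 applies. ■

For equal spreads the rate is $l^{-p/(p+2)}$. The classical rate for recovering a derivative of this smoothness from data with Gaussian errors is $l^{-p/(2p+3)}$ [16].

## 7 Conclusions

For independent errors, problem (2) draws its accuracy from the measurements whose errors nearly reach their bounds. In the linear model problem with $\kappa<2$, this gives the minimax order under the conditions of Corollary 4.1. For a fixed common noise level, fixed weights in (3) lose a power of $l$, however $\alpha$ is chosen. This confirms the advantage expected in [7] and shows that in this model the polynomial gain ends at $\kappa=2$.

The upper bounds extend to nonlinear problems, whereas the lower bounds are proved only for linear problems with scalar data. The gain depends on sharp noise levels, and we have not optimized the constants. Theorem 3.2 also bears on numerical experiments: setting $\delta_j:=\|\xi_j\|$ for many data sets supplies information which can change the order of convergence.

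## A Decomposition of the error distribution

For a density $f$ with Lipschitz square root and compact support, let $I(f):=4\int|(\sqrt f)'|^2$ denote its Fisher information. Multiplying the random variable by $\delta$ divides $I(f)$ by $\delta^2$. For $\kappa>0$, the variable $\xi_j/\delta_j$ in (17) has the density $f(z)=\frac\kappa2(1-|z|)^{\kappa-1}$ on $(-1,1)$.

**Lemma A.1** *Let $\kappa>0$ and $\kappa\ne2$. This density is a mixture $f=\sum_{k\ge0}w_kf_k$ of compactly supported densities with Lipschitz square roots, such that*

$$\sum_{k\ge0}w_k\min\{1,t^2I(f_k)\}\le C_\kappa\min\{1,t\}^{\min\{\kappa,2\}}\qquad\text{for all }t>0.$$

PROOF. Put $v(z):=-\log_2(1-|z|)$. Define $\chi_k(z):=\cos\big(\frac\pi2(v(z)-k)\big)$ where $|v(z)-k|\le1$, and $\chi_k(z):=0$ elsewhere. Then $\sum_{k\ge0}\chi_k^2=1$ on $(-1,1)$. Let $w_k:=\int\chi_k^2f$ and $f_k:=\chi_k^2f/w_k$.

On the support of $\chi_k$ we have $1-|z|\asymp2^{-k}$. Consequently both $w_k$ and the integral of $f$ over this support are of order $2^{-k\kappa}$. Also $|(\chi_k\sqrt f)'|\le C2^k\sqrt f$ almost everywhere on this support. Hence $I(f_k)\le C4^k$, and the sum in the lemma is at most

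$$C\sum_{k\ge0}2^{-k\kappa}\min\{1,4^kt^2\}.$$

For $t<1$ we split this sum at $2^k=1/t$. It is $\mathcal O(t^\kappa)$ if $\kappa<2$ and $\mathcal O(t^2)$ if $\kappa>2$. For $t\ge1$ the assertion follows from $\sum_kw_k=1$. ■
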